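# Model Selection in High-Degree Gaussian Graphical Models from a Vanishing Fraction of Pairs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A covariance can be estimated directly only when its two variables are recorded together. If the samples follow several missing data patterns, some pairs never are. Model selection then amounts to completing a matrix whose inverse is sparse. Chen [Che11] posed this problem and proposed an $\ell_1$ program, obtained by linearizing the inverse around the zero-filled covariance matrix. His guarantee needs the neglected quadratic term to be small. In his experiment with two-variable patterns, recovery begins once about half of the pairs are observed.

Later work removes parts of this difficulty. Vinci, Dasarathy and Allen [VDA19] recover the edges among observed pairs and a superset of the other edges. Chang, Zheng and Allen [CZA22] recover the whole graph when the covariance is a low-rank perturbation of a multiple of the identity. The neighborhood guarantee in [ZA22] needs each neighbor to be observed with every other variable. Lugosi et al. [LTVZ21] use a nearly linear number of entries, but choose them adaptively and assume small treewidth and degree. Vayer et al. [VLGG23] handle general sparse graphs with nearly optimally many measurements, but these involve all the variables at once, and the decoder covered by their theorem is not known to be efficient.

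We ask whether a model of *large degree* can be recovered efficiently from a *vanishing* random fraction $\rho$ of the pairs. Almost no edge is then observed. Moreover, if $K$ has degree $d$, each equation $(K\Sigma)_{ij}=0$ involves $d+1$ covariances, and for large $d$ no such equation is ever observed in full.

We show that the answer is yes for well-conditioned models whose interactions have random signs and the natural size $d^{-1/2}$. For a random graph on $p$ vertices with degree $d\ge p^\alpha$, where $\alpha>0$ is any constant, a polynomial-time algorithm finds the graph and converges to the exact precision matrix from

$$p^{3/2}d^{1/2}\operatorname{polylog}p$$

random entries of $\Sigma$. This is a vanishing fraction of the entries for all degrees up to $p/\operatorname{polylog}p$. The general theorem applies to every graph satisfying a condition on short walks, and it tolerates sampling noise. To our knowledge, no efficient exact recovery guarantee from a vanishing fraction of random entries was known for graphs of large degree.

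## 2 Problem Setup and Notational Convention

Let $G=([p],E)$ be an unknown graph with degrees at most $d$. Write $N(i)$ for the set of neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. Let $W$ be the adjacency matrix divided by $d$.

The precision matrix $K$ is symmetric with off-diagonal support $E$. Its full support, including the diagonal, is $S$. The diagonal entries and the magnitudes $a_{ij}=|K_{ij}|$, $i\ne j$, are fixed and unknown, and we set $a_{ii}=0$. The signs of the edges are independent and uniform. Some signs may destroy positive definiteness, so our statements concern the event

$$\mathcal E=\{\Lambda^{-1}I\preceq K\preceq\Lambda I\},$$

where $\Lambda\ge1$ is a constant. On $\mathcal E$ we put $\Sigma=K^{-1}$.

The symmetric observed set $\Omega$ contains the diagonal, and contains each unordered pair independently with probability $\rho$. The operator $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero. The data are $\Omega$ and $\mathcal P_\Omega(\Sigma^n)$, where

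$$\Sigma^n=\Sigma+\Delta,\qquad \epsilon:=\max_{i,j}|\Delta_{ij}|.$$

Here $\Delta$ is symmetric and $(K,\Delta)$ is independent of $\Omega$.

This covers samples from two-variable patterns, provided every variable occurs in some pattern. Sample each pattern $3n_0$ times, and use separate thirds for its covariance and its two variances. Take each variance from a single pattern. Given $K$, the estimates are then independent, with laws that do not depend on $\Omega$. For $n_0\ge\log p$ we have $\epsilon=O(\sqrt{\log p/n_0})$ with high probability.

We write $L=\lceil\log p\rceil$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_F$ for the coordinate projection onto $F\subseteq[p]$.

## 3 Approach: Regression on Distant Covariances

Almost all observed pairs are non-edges, and their covariances are small. Together, however, the small entries carry a constant share of the squared norm of each row of $\Sigma$. Because this mass is spread thinly, it survives subsampling. We use it first to find the edges and then to find their weights.

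The algorithm takes as input $\rho$ and the parameters $\Lambda,h,d,\theta,\eta$ of Theorem 1. Define

$$\rho_0=L^{2h+5}\frac{\sqrt\eta}{\theta},\qquad V_{ij}=\eta+\sum_{s=0}^{2h+1}(W^s)_{ij},\qquad F_i=\{j:V_{ij}\le\eta L\}.$$

The set $F_i$ consists of the variables that we treat as distant from $i$.

Assume $\rho\ge3L^2\rho_0$. From $\Omega$ we generate $3L^2$ independent *batches*, each containing every off-diagonal pair independently with probability $\rho_0$. To do so, retain each pair of $\Omega$ with probability $(1-(1-\rho_0)^{3L^2})/\rho$. Give each retained pair independent Bernoulli$(\rho_0)$ batch memberships, conditioned on having at least one.

**Stage 1: the graph.** For each of $L^2$ batches $\Omega'$, form the matrix square

$$T=\big(\rho_0^{-1}\mathcal P_{\Omega'}(\Sigma^n)\big)^2.$$

For $i\ne j$, declare $ij$ an edge if $|T_{ij}|>\theta/L$ in a majority of these batches. The later stages compute $N(i)$, $S$ and $F_i$ from this graph.

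**Stage 2: the weights.** Let $B^*=\operatorname{diag}(K)^{-1}K$. Its $i$th row satisfies $(B^*\Sigma)_{ij}=0$ for $j\in F_i$. We solve these equations by stochastic gradient descent. The current model fills in the missing covariances, so the sampling noise shrinks with the error.

For a matrix $B$ with singular value decomposition $\sum_s\sigma_su_sv_s^\top$, define

$$\Gamma(B)=\sum_s\min(\Lambda^4\sigma_s,\sigma_s^{-1})\,v_su_s^\top,\qquad M(B)_{ij}=\frac{\Gamma(B)_{ij}\,\Sigma^n_{jj}}{\max(\Gamma(B)_{jj},1)}.$$

Start from $B=I$ and repeat the following step $L^2$ times, each time with two fresh batches $\Omega',\Omega''$. Put

$$\widetilde\Sigma=M(B)+\rho_0^{-1}\mathcal P_{\Omega'}(\Sigma^n-M(B)),\qquad \widehat\Sigma=\rho_0^{-1}\mathcal P_{\Omega''}(\Sigma^n),$$

$$g_{ik}=\sum_{j\in F_i}(B\widetilde\Sigma)_{ij}\widehat\Sigma_{jk}\qquad(k\in N(i)).$$

Replace each such $B_{ik}$ by $B_{ik}-\Lambda^{-2}g_{ik}$, clipped to $[-\Lambda^2/\sqrt d,\Lambda^2/\sqrt d]$. At the end, return the symmetric part $M_0$ of $M(B)$.

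**Stage 3: exact recovery.** Using all of $\Omega$, repeat

$$K_{t+1}\in\operatorname*{argmin}_{K'=K'^\top,\ \operatorname{supp}K'\subseteq S}\big\|\mathcal P_\Omega(M_tK'M_t-2M_t+\Sigma^n)\big\|_F,\qquad M_{t+1}=K_{t+1}^{-1}.$$

This is the linearization of [Che11], taken at the current completion.

Stages 1 and 2 need $O(L^2)$ matrix products and singular value decompositions of size $p$. Each step of Stage 3 is a linear least squares problem.

Several ingredients are borrowed. Comparing rows through commonly observed entries is familiar from collaborative filtering [BCLS17]. Nodewise regression is from [MB06], and its correction for missing data is from [LW12]. The estimator $\widetilde\Sigma$ is a control variate, as in [RRZ94, JZ13]. Random signs and independent batches are standard in matrix recovery [Gro11, CLMW11]. Our Schur complement estimates follow the method used for local laws of random matrices [EKYY13].

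## 4 Theoretical Guarantee

### 4.1 Main Result

**Theorem 1.** *Fix $\Lambda\ge1$ and an integer $h\ge0$, and let $p$ be sufficiently large. Suppose that*

1. *$\theta\le a_{ij}\le\Lambda/\sqrt d$ on every edge, and $\sum_ja_{ij}^2\ge1/\Lambda$ for every $i$;*
2. *$(W^s)_{ij}\le\eta$ for all $i\ne j$ and $s\in\{2h+2,2h+3\}$;*
3. *$L^{4h+11}d^h\eta\le\theta^2$.*

*Let*

$$\rho\ge3L^{2h+7}\sqrt\eta/\theta .$$

*Outside an event of probability at most $1/p$, the following hold whenever $\mathcal E$ occurs.*

*(i) If $\epsilon\le\theta/(L^2\sqrt p)$, then Stage 1 returns $G$.*

*(ii) If $\epsilon\le1/p$, then $\|M_0-\Sigma\|_F\le p^3\epsilon+p^{-10}$.*

*(iii) If $\epsilon=0$, then $\|K_t-K\|_F\le p^{-2^t}$ for all $t\ge1$.*

**Explanations.**

(a) Condition 1 says that the neighbors of a variable explain a constant share of its variance, and that no single neighbor dominates. Some such condition is needed, since an unobserved isolated edge leaves no trace in the data.

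(b) Condition 2 says that short walks spread out. The graph need not be connected.

(c) Condition 3 forces two vertices to share only a small fraction of their neighbors. Some restriction is again needed. If $G$ is a disjoint union of cliques, an unobserved covariance inside a clique can be perturbed without changing the graph or the data.

(d) For random graphs of polynomial degree one can take $\eta=\operatorname{polylog}(p)/p$, as shown in Section 5. With $\theta\asymp d^{-1/2}$, the required density is $\sqrt{d/p}\operatorname{polylog}p$.

The proof also shows that, once the graph is known, far fewer pairs determine $K$ locally.

**Proposition 2.** *Assume Conditions 1–3 and $\rho\ge L^{2h+7}d\eta$. Outside an event of probability $O(p^{-2})$, whenever $\mathcal E$ occurs,*

$$\|\mathcal P_\Omega(\Sigma X\Sigma)\|_F\ge p^{-5}\|X\|_F$$

*for all symmetric $X$ supported on $S$.*

Up to sign, this operator is the derivative at $K$ of the map from precision matrices to data. It cannot be injective unless at least $|E|$ pairs are observed.

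### 4.2 Proof of the Theorem

Lemmas 3 and 4 show that the rows of $\Sigma$ are spread out and have mass far from the diagonal. Lemmas 5 and 6 derive the properties needed by Stages 1 and 2. These four lemmas use only the random signs. The analysis of each stage then fixes $K$ and $\Delta$ and uses only the random batches.

#### 4.2.1 Preliminaries

Positive constants $c,C$ depend on $\Lambda$ and $h$. A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it holds on $\mathcal E$ outside an event of probability $p^{-D}$, with constants allowed to depend on $D$. We may intersect $p^{O(1)}$ such events.

For independent uniform signs $\xi$ and fixed coefficients, the following bounds hold outside probability $p^{-D}$. They are the inequalities of Hoeffding, of Hanson and Wright [RV13], and of Tropp [Tro12]. All matrices have at most $p$ rows and columns.

$$|\xi^\top v|^2\le CL\|v\|^2,\qquad |\xi^\top A\xi-\operatorname{tr}A|\le C\big(\sqrt L\|A\|_F+L\|A\|\big),$$

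$$\Big\|\sum_e\xi_eA_e\Big\|^2\le CL\max\Big(\Big\|\sum_eA_eA_e^\top\Big\|,\Big\|\sum_eA_e^\top A_e\Big\|\Big).\tag{1}$$

Put $r=2h+3$ and $\zeta=d^{h+1}\eta$. The matrix $W$ has zero diagonal, and by Condition 1 its row sums lie in $[c,1]$. Condition 2 therefore gives

$$(W^s)_{ij}\le\eta\quad\text{for all }i,j\text{ and }s\ge r,\qquad\text{and hence}\qquad\eta\ge c/p.\tag{2}$$

Since $(W^2)_{jj}\ge c/d$, we have $(W^{s+2})_{ij}\ge(c/d)(W^s)_{ij}$. Apply this repeatedly, starting once from an edge and once from a path of length two. Together with Conditions 1–3, this gives

$$c/d\le\zeta\le CL^{-11},\qquad |N(i)\cap N(j)|\le C\zeta d\quad(i\ne j).\tag{3}$$

Thus the off-diagonal entries of $W^2$ are at most $C\zeta/d$, and all entries of $W^3$ are at most $C\zeta/d+d^{-2}$. Consequently

$$(W^s)_{ij}\le Cd^h\eta\qquad(i\ne j,\ s\ge2).\tag{4}$$

For $U\subseteq[p]$, let $\Sigma^U$ be the inverse of $K_{U^c,U^c}$, padded with zeros. If that submatrix has an eigenvalue outside $[\Lambda^{-1},\Lambda]$, which cannot happen on $\mathcal E$, set $\Sigma^U=0$. Then $\|\Sigma^U\|\le\Lambda$ always, and $\Sigma^U$ is independent of the signs of edges meeting $U$.

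On $\mathcal E$, block inversion gives the following for disjoint $U,U'$ and $i\notin U$:

$$\Sigma^U_{\cdot,U'}=(I-\Sigma^{U\cup U'}K)_{\cdot,U'}\,\Sigma^U_{U',U'},\tag{5}$$

$$\Sigma^U=\Sigma^{U\cup\{i\}}+\frac{\Sigma^Ue_ie_i^\top\Sigma^U}{\Sigma^U_{ii}},\qquad(\Sigma_{U,U})^{-1}=(K-K\Sigma^UK)_{U,U}.\tag{6}$$

The eigenvalues of $\Sigma^U_{U',U'}$ lie in $[\Lambda^{-1},\Lambda]$.

#### 4.2.2 Size of the Covariances

**Lemma 3.** *Fix $U,F\subseteq[p]$, and let $R=\Sigma^U$ and $Q=R\Pi_FR$. Then w.o.p.*

$$R_{ij}^2+Q_{ij}^2\le CL^rV_{ij}\qquad\text{for all }i,j.$$

**Proof.** Fix $j\notin U$ and put $u_i=R_{ij}^2+Q_{ij}^2$. The vector $u$ vanishes on $U$, and $\sum_iu_i\le C$.

For $i\notin U\cup\{j\}$, let $R'=\Sigma^{U\cup\{i\}}$ and $Q'=R'\Pi_FR'$. By (5) and (6),

$$Re_i=R_{ii}(e_i-R'Ke_i),\qquad Re_j=R'e_j+(R_{ij}/R_{ii})Re_i.$$

Row $i$ of $R'$ vanishes, so

$$R_{ij}=-R_{ii}(KR')_{ij},\qquad Q_{ij}=-R_{ii}(KQ')_{ij}+R_{ij}Q_{ii}/R_{ii}.$$

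The signs at $i$ are independent of $R'$ and $Q'$, and $a_{im}^2\le\Lambda^2W_{im}$. Hoeffding's inequality gives, w.o.p.,

$$u_i\le CL\sum_mW_{im}\big((R'_{mj})^2+(Q'_{mj})^2\big).$$

Now $\|(R-R')e_j\|\le C|R_{ij}|$, and

$$(Q-Q')e_j=(Q_{ij}/R_{ii})Re_i+R'\Pi_F(R-R')e_j$$

has squared norm at most $Cu_i$. Since $W_{im}\le1/d$, we obtain

$$u_i\le CL(Wu)_i+(CL/d)u_i.$$

By (3), the last term can be absorbed on the left. Hence $u\le Ce_j+CL\,Wu$ entrywise. Iterating $r$ times gives

$$u\le CL^r\Big(\sum_{s<r}W^se_j+W^ru\Big).$$

By (2), the entries of $W^ru$ are at most $C\eta$. By Condition 2, $(W^{2h+2})_{ij}\le\eta+\mathbf 1\{i=j\}$. The claim follows. ∎

**Lemma 4.** *Fix $F$ with $|F^c|\le C/(\eta L)$, and write $\mu(U,l)=\|\Pi_F\Sigma^UKe_l\|^2$. Then $\mu(U,l)\ge c$ w.o.p. in each of the following cases: $U=\{i,j\}$ and $l\in U$; or $U=N[i]$ and $l\in N(i)$.*

**Proof.** First let $U$ be any set containing $l$. We can write $\mu(U,l)=\xi^\top A\xi$, where $\xi$ lists the signs of the edges from $l$ to $U^c$. The matrix $A\succeq0$ is independent of $\xi$ and satisfies

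$$\|A\|\le C/d,\qquad\operatorname{tr}A=\sum_{m\notin U}a_{lm}^2\|\Pi_F\Sigma^Ue_m\|^2.$$

Since $\|A\|_F^2\le\|A\|\operatorname{tr}A$, the Hanson–Wright inequality gives $\mu(U,l)\ge\frac12\operatorname{tr}A-CL/d$ w.o.p. By (5),

$$\|\Pi_F\Sigma^Ue_m\|^2=(\Sigma^U_{mm})^2\big(\mathbf 1_F(m)+\mu(U\cup\{m\},m)\big).$$

Therefore, w.o.p.,

$$\mu(U,l)\ge c\sum_{m\notin U}a_{lm}^2\big(\mathbf 1_F(m)+\mu(U\cup\{m\},m)\big)-CL/d.$$

Apply this inequality to depth $r$, which requires $O(p^r)$ instances of it. Call a path $l=m_0,m_1,\dots,m_r$ admissible if $m_1,\dots,m_r$ are distinct and lie outside $U$. Give it weight $\prod_sa_{m_{s-1}m_s}^2$. Then $\mu(U,l)+CL/d$ is at least $c$ times the total weight of the admissible paths ending in $F$.

In both cases of the lemma, (3) shows that every vertex of such a path has at most $C\zeta d$ neighbors in $U$ or earlier on the path. At each step the available weight is thus at least $1/\Lambda-C\zeta\ge1/(2\Lambda)$. So the admissible paths have total weight at least $(2\Lambda)^{-r}$. Those ending in $F^c$ have weight at most

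$$\Lambda^{2r}\sum_{m\in F^c}(W^r)_{lm}\le C\eta|F^c|\le C/L.$$

Since $L/d\to0$, the lemma follows. ∎

#### 4.2.3 Identification of the Support

For $i\ne j$, let $F_{ij}$ be the set of vertices at graph distance more than $h$ from both $i$ and $j$. Put

$$\tau_{ij}=\sum_{k\in F_{ij}}\Sigma_{ik}\Sigma_{jk}.$$

**Lemma 5.** *W.o.p., $|\tau_{ij}|\ge c\theta$ for every edge, and $|\tau_{ij}|\le C\theta/L^3$ for every non-edge.*

**Proof.** Let $U=\{i,j\}$ and $F=F_{ij}$. Put $x=\Pi_F\Sigma^UKe_i$ and $y=\Pi_F\Sigma^UKe_j$. By (3), $|F^c|\le Cd^h\le C/(\eta L)$. Lemma 4 therefore shows that $\|x\|^2$ and $\|y\|^2$ lie in $[c,C]$.

By (5), $\Pi_F\Sigma_{\cdot,U}=-[x\ \ y]\,\Sigma_{U,U}$. Together with (6), this gives

$$\tau_{ij}=\Sigma_{ij}\big(\Sigma_{ii}\|x\|^2+\Sigma_{jj}\|y\|^2\big)+(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)\,x^\top y,$$

$$\Sigma_{ij}=-\det(\Sigma_{U,U})\big(K_{ij}-(K\Sigma^UK)_{ij}\big).$$

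Both $(K\Sigma^UK)_{ij}$ and $x^\top y$ have the form $(KZK)_{ij}$, where $Z$ is one of the two matrices in Lemma 3. The signs from $i$ to $U^c$, the signs from $j$ to $U^c$, and $Z$ are mutually independent. Two applications of Hoeffding's inequality give, w.o.p.,

$$(KZK)_{ij}^2\le CL^2\sum_{l,m}W_{il}Z_{lm}^2W_{mj}\le CL^{r+2}(WVW)_{ij}\le CL^{r+2}d^h\eta\le C\theta^2/L^6.$$

The last three steps use Lemma 3, (4) and Condition 3. Hence $\tau_{ij}=-\beta_{ij}K_{ij}+O(\theta/L^3)$ for some $\beta_{ij}\in[c,C]$. ∎

**Proof of Theorem 1(i).** Fix $\Delta$ and a matrix $K$ satisfying Lemma 5, and Lemma 3 with $U=\emptyset$. For one batch,

$$T_{ij}=\rho_0^{-2}\sum_{k\ne i,j}\chi_k\Sigma^n_{ik}\Sigma^n_{jk},$$

where the $\chi_k$ are independent Bernoulli$(\rho_0^2)$ variables. There are three sources of error.

First, replacing $\Sigma^n$ by $\Sigma$ changes this sum by at most $2\Lambda\epsilon\sqrt p+p\epsilon^2\le C\theta/L^2$ in expected absolute value.

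Second, the probability that $\chi_k=1$ for some $k\notin F_{ij}\cup\{i,j\}$ is at most $Cd^h\rho_0^2$. By Condition 3 this is at most $C/L$.

Third, the noiseless sum over $F_{ij}$ fluctuates around its mean $\tau_{ij}$. Put $V'=\sum_{s=h+1}^{2h+1}W^s$. For $k\in F_{ij}$ we have $V_{ik}=\eta+V'_{ik}$ and $V_{jk}=\eta+V'_{jk}$. Also $(V'^2)_{ij}\le C\eta$ by Condition 2 and (2). Apply Lemma 3 first to $\Sigma_{ik}^2$ and then to $\Sigma_{jk}^2$:

$$\sum_{k\in F_{ij}}\Sigma_{ik}^2\Sigma_{jk}^2\le CL^r\eta\sum_k\Sigma_{jk}^2+CL^{2r}\sum_kV'_{ik}(\eta+V'_{jk})\le CL^{2r}\eta.$$

The variance is therefore at most $CL^{2r}\eta/\rho_0^2=C\theta^2/L^4$.

By the Markov and Chebyshev inequalities, $|T_{ij}-\tau_{ij}|\le\theta/(2L)$ with probability $1-O(1/L)$. In that case the batch votes correctly, by Lemma 5. The majority is wrong with probability at most $e^{-cL^2}$, and we take a union bound over the pairs. ∎

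#### 4.2.4 Convergence of the Regression

Define

$$\nu=L^{2h+4}d\eta,\qquad J_i=\Sigma_{N(i),F_i}\Sigma_{F_i,N(i)}.$$

Since $d\theta^2\le\Lambda^2$, we have $\nu/\rho_0^2\le CL^{-6}$. By (3), $\eta L<1/d$, so $F_i$ is disjoint from $N[i]$. Since $\sum_j(V_{ij}-\eta)\le2h+2$, we also have $|F_i^c|\le C/(\eta L)$.

**Lemma 6.** *W.o.p., for every $i$,*

$$cI\preceq J_i\preceq\Lambda^2I,\qquad\max_{j\in F_i}\|\Sigma_{j,N(i)}\|^2\le C\nu.$$

**Proof.** For $j\in F_i$, Lemma 3 and Condition 2 give

$$\|\Sigma_{j,N(i)}\|^2\le CL^rd\,(WV)_{ij}\le CL^rd\,(V_{ij}+\eta)\le C\nu.$$

The upper bound on $J_i$ follows from $\|\Sigma\|\le\Lambda$.

For the lower bound, write $N=N(i)$, $U=N[i]$, $Q=\Sigma^U\Pi_{F_i}\Sigma^U$ and $A=\Pi_{U^c}K_{\cdot,N}$. Since $\Sigma^UKe_i=0$, identity (5) gives

$$J_i=\Sigma_{N,N}(A^\top QA)\Sigma_{N,N}.$$

The diagonal entries of $A^\top QA$ are at least $c$, by Lemma 4. It suffices to show that its off-diagonal part has norm $o(1)$.

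The columns of $A$ are independent of each other and of $Q$. By (3), $\sum_{l\in N}a_{lm}^2\le C\zeta$ for each $m\notin U$. Fix disjoint $N_1,N_2\subseteq N$, and let $Z=QA_{\cdot,N_2}$, with rows $Z_m$. On $\mathcal E$ we have $\|Z\|\le C$. By Hoeffding's inequality, w.o.p.,

$$\|Z_m\|^2\le CL\sum_{k\notin U}Q_{mk}^2\sum_{l\in N_2}a_{lk}^2\le CL\zeta\qquad\text{for all }m.$$

Condition on a matrix $Z$ satisfying these bounds. Then

$$(A^\top QA)_{N_1,N_2}=\sum_{l\in N_1,\ m\notin U}K_{lm}\,e_lZ_m$$

is a series with independent signs. Its two variance terms in (1) are

$$\max_{l\in N_1}\sum_{m\notin U}a_{lm}^2\|Z_m\|^2\le CL\zeta,\qquad\Big\|\sum_{m\notin U}\Big(\sum_{l\in N_1}a_{lm}^2\Big)Z_m^\top Z_m\Big\|\le C\zeta.$$

So this block has norm at most $CL\sqrt\zeta$ w.o.p.

Now halve $N$ recursively in a fixed way. The off-diagonal part of $A^\top QA$ is a sum over $O(L)$ levels. Each level is block diagonal, and each of its blocks couples the two halves of one set. The total norm is thus at most $CL^2\sqrt\zeta$, which is $o(1)$ by (3). ∎

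**Proof of Theorem 1(ii).** By Condition 3 and (2), $\theta\ge cL^5/\sqrt p$. So $\epsilon\le1/p$ implies the hypothesis of part (i). Fix $K$ and $\Delta$ with Lemma 6 holding, and condition on the success of Stage 1. This does not affect the remaining batches.

We first show that, for every $B$,

$$\|M(B)-\Sigma\|_F\le C\|B-B^*\|_F+C\sqrt p\,\epsilon.\tag{7}$$

For symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_s,u_s)$ and $(\lambda'_t,u'_t)$,

$$\|f(A)-f(A')\|_F^2=\sum_{s,t}\big(f(\lambda_s)-f(\lambda'_t)\big)^2(u_s^\top u'_t)^2.$$

A Lipschitz function $f$ is therefore Lipschitz in Frobenius norm with the same constant. Apply this to the odd extension of $\min(\Lambda^4x,1/x)$ and to the matrices $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. It follows that $\Gamma$ is $\Lambda^4$-Lipschitz.

The singular values of $B^*$ are at least $\Lambda^{-2}$, so $\Gamma(B^*)=\Sigma\operatorname{diag}(K)$. Its diagonal entries $\Sigma_{jj}K_{jj}$ are at least one. Thus $M(B)=\Gamma(B)D$ and $\Sigma=\Gamma(B^*)D^*$ for diagonal matrices satisfying

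$$\|D\|\le C,\qquad\|D-D^*\|_F\le\sqrt p\,\epsilon+\Lambda\|\Gamma(B)-\Gamma(B^*)\|_F.$$

Since $\|\Gamma(B^*)\|\le\Lambda^2$, this proves (7).

Now consider one step, conditionally on the current $B$. Put $X=B-B^*$, and let $X_i$ be its $i$th row restricted to $N(i)$. Because of clipping, all rows and columns of $B$ have norm at most $C$. Also $\|\Delta\|\le\|\Delta\|_F\le p\epsilon\le1$. Since $B^*\Sigma$ is diagonal,

$$\mathbb Eg_i=(B\Sigma^n)_{i,F_i}\Sigma^n_{F_i,N(i)}=X_iJ_i+z_i,\qquad\|z_i\|\le Cp\epsilon.$$

The summands of $g_{ik}$ use disjoint sets of pairs for different $j$, because $F_i\cap N[i]=\emptyset$. They are therefore independent, and the two factors in each summand are independent too. For $j\in F_i$,

$$\mathbb E(B\widetilde\Sigma)_{ij}^2\le(X\Sigma+B\Delta)_{ij}^2+\rho_0^{-1}\sum_lB_{il}^2\big(\Sigma^n-M(B)\big)_{lj}^2,$$

$$\sum_{k\in N(i)}\mathbb E\widehat\Sigma_{jk}^2\le\rho_0^{-1}(C\nu+2d\epsilon^2)\le C\nu/\rho_0.$$

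Multiply these bounds and sum over $i$ and $j$. Using (7) and the bound on the columns of $B$, we get

$$\mathbb E\|g-\mathbb Eg\|_F^2\le C\frac{\nu}{\rho_0^2}\big(\|X\|_F^2+p^3\epsilon^2\big).$$

The coefficient tends to zero. By Lemma 6, $\|I-\Lambda^{-2}J_i\|\le1-c$. The off-diagonal entries of $B^*$ lie in the clipping interval, so clipping cannot increase the error. The next error $X^+$ therefore satisfies

$$\mathbb E\|X^+\|_F^2\le(1-c)\|X\|_F^2+Cp^3\epsilon^2.$$

Initially $\|X\|_F^2\le Cp$. After $L^2$ steps its expectation is at most $Cpe^{-cL^2}+Cp^3\epsilon^2$. Markov's inequality with failure probability $p^{-2}$, followed by (7), proves (ii). ∎

#### 4.2.5 Exact Recovery

**Proof of Proposition 2.** Fix $K$ satisfying Lemma 6. Let $\mathcal Y$ be the space of matrices, not necessarily symmetric, that are supported on $S$ and have zero diagonal. For $Y\in\mathcal Y$ put

$$D(Y)=\operatorname{diag}\big((\Sigma Y\Sigma)_{jj}/\Sigma_{jj}\big),\qquad\mathcal L(Y)=\Sigma Y\Sigma-\Sigma D(Y).$$

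Both linear maps have norm at most $C$ for the Frobenius norm. The matrix $\mathcal L(Y)$ has zero diagonal, and $K\mathcal L(Y)=Y\Sigma-D(Y)$.

Generate from $\Omega$ independent batches $\Omega_1,\dots,\Omega_q$, where $q=L^2$, each of density $\rho_1=L\nu$. This is possible because $\rho\ge q\rho_1$. By (2), $\rho_1\ge1/p$. Define operators on $\mathcal Y$ row by row:

$$(\mathcal R_bY)_i=\Lambda^{-2}\rho_1^{-1}\big(K\mathcal P_{\Omega_b}\mathcal L(Y)\big)_{i,F_i}\Sigma_{F_i,N(i)}.$$

They satisfy

$$\|\mathcal R_bY\|_F\le p\|\mathcal P_\Omega\mathcal L(Y)\|_F,\qquad\mathbb E(\mathcal R_bY)_i=\Lambda^{-2}Y_iJ_i.$$

As in the preceding proof, the total variance of $\mathcal R_bY$ is at most

$$\frac{C\nu}{\rho_1}\sum_{i,l,j}K_{il}^2\,\mathcal L(Y)_{lj}^2\le\frac CL\|Y\|_F^2.$$

Hence $\mathbb E\|(I-\mathcal R_b)Y\|_F^2\le(1-c)\|Y\|_F^2$.

Let $\mathcal Z_b=(I-\mathcal R_q)\cdots(I-\mathcal R_{b+1})$, with $\mathcal Z_q=I$. Using independence and summing over an orthonormal basis of $\mathcal Y$ gives

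$$\mathbb E\|\mathcal Z_b\|^2\le p^2(1-c)^{q-b}.$$

By Markov's inequality, with probability $1-O(p^{-2})$ we have $\|\mathcal Z_0\|\le1/2$ and $\sum_b\|\mathcal Z_b\|\le p^3$. The telescoping identity $I-\mathcal Z_0=\sum_{b=1}^q\mathcal Z_b\mathcal R_b$ then yields

$$\|Y\|_F\le2p^4\|\mathcal P_\Omega\mathcal L(Y)\|_F\qquad\text{for all }Y\in\mathcal Y.\tag{8}$$

Given $X$ supported on $S$, write $X=Y+D'K$, where $D'=\operatorname{diag}(X_{ii}/K_{ii})$ and $Y\in\mathcal Y$. With $D''=D'+D(Y)$,

$$\Sigma X\Sigma=\mathcal L(Y)+\Sigma D''.$$

Put $\delta=\|\mathcal P_\Omega(\Sigma X\Sigma)\|_F$. The diagonal is observed and $\mathcal L(Y)$ vanishes there, so $\|D''\|_F\le\Lambda\delta$. It follows that $\|\mathcal P_\Omega\mathcal L(Y)\|_F\le C\delta$. By (8),

$$\|X\|_F\le C\big(\|Y\|_F+\|D''\|_F\big)\le Cp^4\delta\le p^5\delta.\qquad∎$$

**Proof of Theorem 1(iii).** Since $L\nu\le\rho_0$, Proposition 2 applies. Put $H=\Sigma-M_t$ and $\delta_t=\|H\|_F$. Suppose $\delta_t\le p^{-10}$, which holds at $t=0$ by (ii). The identity underlying [Che11] reads

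$$M_tKM_t-2M_t+\Sigma=HKH.$$

The objective of Stage 3 is therefore at most $\Lambda\delta_t^2$ at $K$, and hence also at $K_{t+1}$. For $X=K_{t+1}-K$, the triangle inequality and Proposition 2 give

$$(p^{-5}-C\delta_t)\|X\|_F\le\|\mathcal P_\Omega(M_tXM_t)\|_F\le2\Lambda\delta_t^2.$$

So $\|X\|_F\le Cp^5\delta_t^2$. In particular $K_{t+1}$ is invertible, and both $\|X\|_F$ and $\delta_{t+1}$ are at most $p^6\delta_t^2$. Induction from $p^6\delta_0\le p^{-4}$ proves (iii).

The exceptional events in the three parts have total probability $O(p^{-2})$. This completes the proof of Theorem 1. ∎

## 5 Examples

Fix $0<b_1\le b_2<1/2$. In both examples the degrees are $(1+o(1))d_0$, where $d_0/L\to\infty$. We take $K_{ii}=1$ and allow arbitrary edge magnitudes in $[b_1/\sqrt{d_0},\,b_2/\sqrt{d_0}]$.

Bandeira and van Handel [BH16] prove the following for a symmetric matrix with independent entries $\pm a_{ij}$. For fixed $\delta>0$, with probability $1-o(1)$ its norm is at most

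$$(2+\delta)\max_i\Big(\sum_ja_{ij}^2\Big)^{1/2}+C_\delta\sqrt L\,\max_{i,j}a_{ij}.$$

Thus $\|K-I\|\le2b_2+o(1)$ with probability $1-o(1)$. For a suitable constant $\Lambda$, the event $\mathcal E$ has probability $1-o(1)$ and Condition 1 holds with $\theta=b_1/\sqrt{d_0}$.

**Graphs with few common neighbors.** Let $G$ be any $d$-regular graph in which two vertices share at most $\gamma d$ neighbors, where $1/d\le\gamma\le L^{-15}$. Conditions 2 and 3 hold with $h=0$ and $\eta=2\gamma/d$. A fraction $CL^7\sqrt\gamma$ of the pairs therefore suffices.

**Random graphs.** Here a larger $h$ gives a better rate when the degree is below $\sqrt p$.

**Corollary 7.** *Fix $\alpha>0$. Let $G$ be an Erdős–Rényi graph with edge probability $d_0/p$, where $d_0\ge p^\alpha$, and choose weights as above. There is a constant $C$ such that, if $\rho\ge L^C\sqrt{d_0/p}$, conclusions (i)–(iii) of Theorem 1 hold with probability $1-o(1)$. The conclusion of Proposition 2 holds with probability $1-o(1)$ already for $\rho\ge L^Cd_0/p$.*

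**Proof.** Take $d=2d_0$. Fix $s$ and $i\ne j$, and let $Z$ count the walks of length $s$ from $i$ to $j$. We claim that, for every set $H$ of at most $sL$ pairs,

$$\mathbb E[Z\mid H\subseteq E]\le z:=CL^{s-1}\big(d^s/p+d^{\lfloor(s-1)/2\rfloor}\big).\tag{9}$$

Call $i$, $j$ and the endpoints of $H$ old vertices. Classify walks by which old vertex, if any, occupies each position, and by the coincidences among the other positions. There are at most $CL^{s-1}$ classes. A class with $v$ new vertices and $e$ distinct edges outside $H$ contributes at most $p^v(d/p)^e$.

After the old vertices are contracted to one vertex, these $e$ edges form a connected multigraph on $v+1$ vertices. So $e\ge v$. If $e>v$, the contribution is at most $d^s/p$.

If $e=v$, the multigraph is a tree. The contracted walk is closed, so it uses each tree edge at least twice. The original walk must also use an edge of $H$, since a path from $i$ to $j$ outside $H$ would create a cycle after contraction. Hence $2e\le s-1$, and the contribution is at most $d^{\lfloor(s-1)/2\rfloor}$. This proves (9).

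Expanding $Z^L$ and applying (9) to one walk at a time gives $\mathbb EZ^L\le z^L$. So $Z\le\exp(3)\,z$ outside probability $p^{-3}$. By a union bound, for each fixed $h$, Condition 2 holds with probability $1-o(1)$ for

$$\eta=L^{2h+3}\big(p^{-1}+d^{-h-2}\big).$$

Put $C_1=6/\alpha+9$, and let $h$ be the largest integer with $d^{h+1}\le p/L^{C_1}$. If $C$ is large, either hypothesis on $\rho\le1$ forces $h\ge0$. Also $h+1\le1/\alpha$, so $h$ takes boundedly many values. We have

$$L^{4h+11}d^{h+1}\eta\le L^{6h+14}\big(L^{-C_1}+d^{-1}\big)=o(1),$$

whereas $d\theta^2=2b_1^2$. Thus Condition 3 holds.

By maximality of $h$, $d^{-h-2}\le L^{C_1}/p$, so $\eta\le L^{O(1)}/p$. Theorem 1 and Proposition 2 now give the two statements. ∎

## 6 Concluding Remarks

A graph can be recovered even when its edges are almost never observed. In Corollary 7 with $d_0\le p^{1/3-\delta}$ for a fixed $\delta>0$, we may take $\rho d_0\to0$. Most variables are then never observed together with any of their neighbors, yet every edge and every weight is recovered.

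Two questions remain open. First, on random graphs of degree $d$, Proposition 2 gives local identifiability from $pd\operatorname{polylog}p$ pairs, which is optimal up to logarithms. The algorithm uses about $p^{3/2}d^{1/2}$ pairs, and we do not know whether a polynomial-time method can close this gap. Second, the signs enter only through Lemmas 3–6, and it would be useful to have a simple deterministic condition with the same consequences. We have not optimized the logarithmic factors or the dependence on the noise.
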